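Claude

*Autonomous unpublished manuscript*

UDC 517.948:518

**MATHEMATICS**

## A RELAXATION CONVERGENCE CRITERION FOR CONVEX FUNCTIONALS AND ITS EXACT RANGE OF VALIDITY

**Abstract.** Maistrovskii proved that, for a strongly convex functional with bounded second derivative, a relaxation sequence converges to the minimum point exactly when a series formed from its multipliers and angles diverges. We replace one factor of this series by a secant analogue, which gives an equivalent test under his hypotheses, and determine all functionals for which the new test is correct. We assume a convex $C^1$ functional near a well-posed minimum in a separable Hilbert space of dimension at least 2, with absolutely continuous derivatives along segments. The test requires neither strong convexity nor a Lipschitz gradient, and it is correct whenever the original one is. For the original series we give a complete answer under an additional monotonicity hypothesis, and also for $C^\infty$ functionals.

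Let $F=\operatorname{grad}\varphi$ be the gradient of a convex functional in a real Hilbert space $H$. We study approximations to a solution of

$$Fx=0 \tag{1}$$

along which $\varphi$ does not increase.

G. D. Maistrovskii $^{(1)}$, extending the quadratic theory of Yu. I. Lyubich $^{(2)}$, showed that such a sequence converges to the solution if and only if $\sum q_k(2-q_k)\cos^2\theta_k=\infty$, provided that $0<m\le F'(x)\le M$. Their survey $^{(3)}$ develops this language for convex functionals. The sufficiency of the related condition $\sum\cos^2\theta_k=\infty$ for $\liminf\|Fx_k\|=0$, with Lipschitz $F$ and without convexity, goes back to P. Wolfe $^{(4)}$ and G. Zoutendijk $^{(5)}$. Other convergence theorems use gradient inequalities $^{(6,7)}$, bounds on $F'$ in terms of $\|F\|$ $^{(8,9)}$, or fourth-order growth $^{(10)}$. These give sufficient conditions. To my knowledge, the two-sided criterion has been available only for strongly convex functionals with Lipschitz gradient. This note finds the conditions that a criterion of this kind actually needs. The idea of integrating extremal quantities over levels, and testing them on paths that may jump within a level, comes from the work of J. Bolte, A. Daniilidis, O. Ley and L. Mazet $^{(11)}$ on the Kurdyka–Łojasiewicz inequality.

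Throughout, $H$ is separable, $\dim H\ge2$, and $\varphi$ is convex with continuous gradient on an open convex set. The solution is $0$, and $\varphi(0)=0$. Put $L_t=\{x:\varphi(x)\le t\}$ and $r(t)=\sup_{L_t}\|x\|$. We fix $T>0$ and assume the following.

(I) $L_T$ is closed and bounded, $F$ is bounded on it, and $r(t)\to0$ as $t\to0$.

(II) On each segment in $L_T$, the derivative of $\varphi$ along the segment is absolutely continuous.

Condition (I) holds for small $T$ whenever all minimizing sequences converge to $0$. In finite dimension this just means that the solution is unique. Condition (II) holds if $F$ is locally Lipschitz or, as in $^{(1)}$, Gateaux differentiable.

A **step** is a pair $x,z\in L_T$ with $t=\varphi(x)\ge t'=\varphi(z)$. If $\ell=t-t'>0$, put

$$a=\|x-z\|,\qquad y=(x-z)/a,\qquad g(u)=\varphi(x-uy),\qquad p=-g'(0)\ge\ell/a,$$

$$\cos\theta=\frac p{\|Fx\|},\qquad q=2-\frac{2\ell}{ap},\qquad \hat q=1+\frac{g'(a)}p. \tag{2}$$

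Here $\theta$ and $q$ are the relaxation angle and multiplier of $^{(1)}$. The **secant multiplier** $\hat q$ is the quantity controlled by Wolfe's curvature condition. Set

$$s=q(2-q)\cos^2\theta=\frac{4\ell(pa-\ell)}{a^2\|Fx\|^2},\qquad
\hat s=\hat q(2-q)\cos^2\theta=\frac{2\ell(p+g'(a))}{a\|Fx\|^2}. \tag{3}$$

In agreement with $^{(1)}$, we take $s=\hat s=0$ if $\ell=0$ and $x\ne0$, and $s=\hat s=1$ if $x=0$. Since $pa-\ell=\int_0^a(p+g')\,du$, we always have $0\le s\le2\hat s$. If $m\le F'\le M$, both multipliers lie between $ma/p$ and $Ma/p$, so $s$ and $\hat s$ are comparable.

A **relaxation sequence** (r.s.) is a sequence $x_k\in L_T$ for which $t_k=\varphi(x_k)$ does not increase. We call it **convergent** if $x_k\to0$, which is equivalent to $t_k\to0$. Let $s_k,\hat s_k$ refer to the step $x_k,x_{k+1}$. We say that **the criterion holds** for the series $\sum s_k$, or for $\sum\hat s_k$, if for every r.s. convergence is equivalent to divergence of that series.

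The constants $m,M$ will be replaced by two functions of the level. Call $(x,y)$ **admissible** if $\|y\|=1$, $(Fx,y)\ne0$, and $g(u)=\varphi(x-uy)$ has a finite second derivative at $0$. Define

$$\lambda(t)=\inf\frac{g''(0)}{\|Fx\|^2},\qquad \Lambda(t)=\sup\frac{g''(0)}{\|Fx\|^2},$$

the bounds being taken over admissible pairs with $\varphi(x)=t$. A single ray from $0$ supplies such pairs for almost all $t$. The sets $\{\lambda<c\}$ and $\{\Lambda>c\}$ are continuous images of Borel sets, so both functions are Lebesgue measurable. For twice differentiable $\varphi$ they are the bounds of $(F'(x)y,y)/\|Fx\|^2$ over $\varphi(x)=t$, $\|y\|=1$.

The main result, Theorem 3, says that the criterion holds for $\sum\hat s_k$ if and only if

(A) $\ \|Fx\|\,\|x\|=O(\varphi(x))$ as $x\to0$;

(B) $\ \int_0^T\lambda(t)\,dt=\infty$;

(C) $\ \Lambda$ is integrable on some right neighborhood of each $t\in(0,T)$.

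We first estimate a single step.

Notation: $\gamma(t)=t/r(t)$, $\gamma(0)=0$, and $h(t)=\gamma(t)^{-1}\sup_{L_t}\|F\|$. Convexity gives $(t'/t)L_t\subset L_{t'}\subset L_t$ and $\varphi(x)\le(Fx,x)$. Hence

$$\frac{t'}t\,\gamma(t)\le\gamma(t')\le\gamma(t)\le\|Fx\|\le h(t)\gamma(t)\qquad(t'\le t=\varphi(x),\ t>0). \tag{4}$$

In particular $h\ge1$, and $h$ is bounded on $[\alpha,T]$ for each $\alpha>0$.

Suppose that $\varphi$ is monotone on a segment in $L_T$, with end values $\alpha<\beta$ and absolute slopes $p_\alpha,p_\beta$ at the corresponding ends. If $c_1\le\|F\|\le c_2$ on the segment, then

$$2c_1^2\int_\alpha^\beta\lambda\,d\tau\le p_\beta^2-p_\alpha^2\le2c_2^2\int_\alpha^\beta\Lambda\,d\tau. \tag{5}$$

To see this, orient the segment so that $g'\ge0$, integrate the derivative $2g'g''$ of the monotone function $g'^2$, and substitute $\tau=g(u)$. Only the right inequality uses (II). Applied to a ray, (5) shows that $\lambda$ is integrable on each $[\alpha,T]$, $\alpha>0$.

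For a step with $\ell>0$, let $u_1\le a$ be the first $u\ge0$ with $g(u)=t'$, and let $p_1=-g'(u_1)\ge0$.

**Lemma 1.** Under (A), the values of $\varphi$ on each small sphere centered at $0$ differ by at most a fixed factor. Moreover $h_0=\sup_{(0,T]}h<\infty$, and

$$r(t')\le(t'/t)^{1/h_0}r(t)\qquad(0\le t'<t\le T). \tag{6}$$

*Proof.* Let $\|Fx\|\|x\|\le B\varphi(x)$ on a ball $\|x\|\le\rho_0$ contained in $L_T$. Integrating the gradient of $\ln\varphi$ along great circles gives the first assertion, with factor $\exp(\pi B)$. If $r(t)\le\rho_0$, $x,z\in L_t$ and $0<\|x\|\le\|z\|$, then

$$\|Fx\|\le\frac{B\varphi(x)}{\|x\|}\le\frac B{\|z\|}\,\varphi\Big(\frac{\|z\|}{\|x\|}x\Big)\le B\exp(\pi B)\frac t{\|z\|}.$$

Thus $h(t)\le B\exp(\pi B)$ for small $t$, and $h_0<\infty$. Integrating $(Fx,x)\le h_0\varphi(x)$ along rays gives (6). ∎

**Lemma 2.** If $t>0$ and $h(t)\le h$, every step from level $t$ satisfies

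$$\hat s\le C(h)\int_{t'}^t\Big(\Lambda(\tau)+\frac1\tau\Big)d\tau. \tag{7}$$

The segment $[x,z]$ may dip below level $t'$, but the values of $\Lambda$ there do not enter (7).

*Proof.* Rescaling $\varphi$ and its argument changes none of $\hat s$, $h(t)$ and the integral. So let $t=r(t)=1$. Then $\|F\|\le h$ on $L_1$ and $\|Fx\|\ge1$. Assume $\ell>0$, and put

$$X=\ell/a\le p\le h,\qquad \eta=\ell+\int_{t'}^1\Lambda\,d\tau.$$

We may assume $\eta<\infty$. It suffices to prove $\hat s\le C\eta$, where constants depend only on $h$.

By (3), $\hat s\le2X(p+g'(a))\le4hX$. This settles the cases $\ell>1/2$ and $a>1/(6h)$, which we now exclude. By (5), $p^2-p_1^2\le2h^2\eta$. If $u_1=a$, then $\hat s\le2p(p-p_1)\le4h^2\eta$. There remains the case $u_1<a$, in which $p_2=g'(a)\ge0$.

Let $j$ be the Minkowski functional of $L_{t'}$. On level $t'$ we have $1/2\le(Fw,w)\le h\|w\|\le h$. Therefore $L_{t'}$ contains the ball of radius $1/(2h)$ about $0$, and $j$ is $2h$-Lipschitz. Also $j\le1/t'\le1+2\ell$ on $L_1$.

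Let $\varphi(w)=t'$. Along a ray from $w$ orthogonal to $Fw$, inequality (5) bounds the slope of $\varphi$ by $h\sqrt{2\eta}$ until level $1$ is reached. Hence $w+v\in L_1$ whenever

$$v\perp Fw,\qquad\|v\|\le\rho:=\frac\ell{h\sqrt{2\eta}}\le\frac12.$$

Write a vector $e$ with $\|e\|\le\rho/(6h)$ as $e=\mu w+v$, $v\perp Fw$. Then $|\mu|\le2h\|e\|\le1/2$ and $\|v\|\le3h\|e\|\le\rho/2$, so

$$j(w\pm e)=(1\pm\mu)\,j\Big(w\pm\frac v{1\pm\mu}\Big)\le(1\pm\mu)(1+2\ell).$$

Adding these inequalities and using homogeneity, we obtain

$$j(w+e)+j(w-e)-2j(w)\le8\ell\qquad\Big(\tfrac12\le j(w)\le2,\quad\|e\|\le\sigma:=\frac\rho{12h}\Big). \tag{8}$$

Consider the convex function $f(u)=j(x-uy)$, and put $N=\lceil(a-u_1)/\sigma\rceil$. Since $f(u_1)=1$ and $2h(a+\sigma)\le1/2$, inequality (8) applies at $u=u_1+i\sigma$ for $0\le i\le N$. Summation gives

$$[f(u_1+(N+1)\sigma)-f(u_1+N\sigma)]-[f(u_1)-f(u_1-\sigma)]\le8\ell(a/\sigma+2).$$

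At a point $w$ of level $t'$, the vector $Fw/(Fw,w)$ is a subgradient of $j$. Applying this at $u=a$ and at $u=u_1$, we see that the left side is at least $\sigma(p_1+p_2)/h$. Since $\ell/\sigma=12h^2\sqrt{2\eta}$ and $p\le p_1+h\sqrt{2\eta}$, it follows that

$$p+p_2\le C(\sqrt\eta+\eta/X).$$

Now $X\le p$ gives $X^2\le C(X\sqrt\eta+\eta)$, whence $X\le C'\sqrt\eta$. Thus $\hat s\le2X(p+p_2)\le C''\eta$. ∎

The lower estimate uses a form of Blaschke's rolling theorem (see $^{(12)}$, §3.2). We include the argument because the level surfaces need not be twice differentiable.

**Lemma 3.** For almost every $\tau\in(0,T)$ the following is true. If $\varphi(w)=\tau$, $\|y\|=1$, $(Fw,y)>0$, $b>0$ and $w-by\in L_\tau$, then

$$\gamma(\tau)^2\lambda(\tau)\,b\le2(Fw,y).$$

*Proof.* Let $\tau$ be a Lebesgue point of $\lambda$ with $\lambda(\tau)>0$. Take any $w'$ of level $\tau$ and any $\kappa$ with $0<\kappa<\lambda(\tau)\|Fw'\|^2$. For a unit vector $v$ with $(Fw',v)>0$, put $G(u)=\varphi(w'+uv)$. By (5) and the continuity of $F$, we have $G'^2\ge2\kappa(G-\tau)$ on an interval $[0,u_0]$ independent of $v$. Hence $G(u)\ge\tau+\kappa u^2/2$ there. By continuity this also holds for $v\perp Fw'$.

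Let $Q$ be the section of $L_\tau$ by a plane through $w$ containing the directions $y$ and $Fw$. It contains points with $\varphi<\tau$, so it is a plane convex body with $C^1$ boundary. Let $n$ and $v$ be the unit outer normal and a unit tangent at a boundary point $w'$. If $w'+uv-\zeta n\in Q$ is close to $w'$, then $\zeta\ge0$ and

$$\kappa u^2/2\le\varphi(w'+uv)-\varphi(w'+uv-\zeta n)\le\zeta\|F(w'+uv)\|.$$

Fix $R>1/(\lambda(\tau)\gamma(\tau))$. Choosing $\kappa$ close to $\lambda(\tau)\|Fw'\|^2$, we get $u^2+\zeta^2\le2R\zeta$ near $w'$. Thus, locally, $Q$ lies in the disc of radius $R$ centered at $w'-Rn$.

In particular $Q$ is strictly convex, so its support point depends continuously on the direction. Its support function $S$ therefore satisfies

$$R\|\xi\|-S(\xi)\ge-(w'-Rn,\xi)$$

for $\xi$ near $n$, with equality at $n$. A continuous function with a local affine support at each point of a segment is convex on it. Hence $R\|\xi\|-S(\xi)$ is convex on segments avoiding the origin, and by continuity on the whole plane. Its local supports are then global, so all of $Q$ lies in each of the discs.

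For $w'=w$ this gives $b\le2R(Fw,y)/\|Fw\|$. Use (4) and let $R$ decrease to $1/(\lambda(\tau)\gamma(\tau))$. ∎

**Lemma 4.** Every step with $0<t'<t$ satisfies

$$\hat s\ge\frac{\gamma(t')^2}{5\|Fx\|^2}\int_{t'}^t\lambda\,d\tau,\qquad
s\ge\frac{\gamma(t')^2}{5\|Fx\|^2}\int_{t'}^t\frac{\tau-t'}{t-t'}\,\lambda\,d\tau. \tag{9}$$

*Proof.* Write $\gamma=\gamma(t')$. First let $\ell/a\ge p/2$. By (3) and (5),

$$\|Fx\|^2\hat s\ge p(p-p_1)\ge\frac{p^2-p_1^2}2\ge\gamma^2\int_{t'}^t\lambda\,d\tau.$$

Using (5) on each $[0,u]$, and $|g'|\le p$ on $[0,u_1]$, we also get

$$pa-\ell\ge\int_0^{u_1}\frac{p^2-g'(u)^2}{2p}\,du\ge\frac{\gamma^2}p\int_0^{u_1}\!\!\int_{g(u)}^t\lambda\,d\tau\,du\ge\frac{\gamma^2}{p^2}\int_{t'}^t(\tau-t')\lambda\,d\tau.$$

Since $\|Fx\|^2s\ge p^2(pa-\ell)/\ell$ in this case, both inequalities follow.

Now let $\ell/a<p/2$. By (3) and $s\le2\hat s$, both $\|Fx\|^2s$ and $\|Fx\|^2\hat s$ are at least $\ell p/a$. Put $u_*=\min(u_1,a/2)$. Lemma 3, applied at $w=x-uy$ with $0<u<u_*$ and $b=a-u$, gives $\gamma^2\lambda(\tau)\le4p/a$ for almost all $\tau\in(g(u_*),t)$. If $u_*<u_1$, convexity gives $|g'(u_*)|\le2\ell/a$, and then by (5)

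$$\gamma^2\int_{t'}^{g(u_*)}\lambda\,d\tau\le\frac{2\ell^2}{a^2}\le\frac{\ell p}a.$$

In either case $\gamma^2\int_{t'}^t\lambda\,d\tau\le5\ell p/a$, which proves (9). ∎

**Lemma 5.** Let $0<\alpha<\beta\le T$. Over finite r.s. that begin on level $\beta$ and end on level $\alpha$,

$$\inf\sum\hat s_k\le2\int_\alpha^\beta\lambda\,d\tau,\qquad\sup\sum s_k\ge2\int_\alpha^\beta\Lambda\,d\tau.$$

*Proof.* Let $(x,y)$ be admissible, with the sign of $y$ chosen so that $(Fx,y)>0$. For the steps $x,\,x-ay$, both $s/\ell$ and $\hat s/\ell$ tend to $2g''(0)/\|Fx\|^2$ as $a\downarrow0$.

Fix $\varepsilon>0$. Almost every $t\in(\alpha,\beta)$ is therefore the upper end of arbitrarily short intervals $[t',t]$ crossed by steps with $\hat s\le2\int_{t'}^t(\lambda+\varepsilon)\,d\tau$. By Vitali's covering theorem, finitely many disjoint such intervals cover $(\alpha,\beta)$ up to measure $\varepsilon$. Cross each remaining interval by a step from a point $x$ to a point on the opposite ray. For it $a\ge\|x\|\ge\alpha/\sup_{L_T}\|F\|$, so $\hat s\le C_\alpha\ell$ by (3) and (4). Join consecutive steps by steps within a level, which contribute zero. Letting $\varepsilon\to0$ proves the first inequality.

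For the second, put $\psi=(1-\varepsilon)\min(\Lambda,1/\varepsilon)$. Almost every point with $\psi>0$ is the upper end of arbitrarily short intervals crossed by steps with $s\ge2\int_{t'}^t\psi\,d\tau$. Apply Vitali's theorem to this set, fill the gaps with arbitrary steps, and let $\varepsilon\to0$. ∎

These estimates settle the two halves of the criterion separately. Assumptions (I) and (II) remain in force in all the theorems.

**Theorem 1.** The following are equivalent: (a) every r.s. with $\sum s_k=\infty$ converges; (b) every r.s. with $\sum\hat s_k=\infty$ converges; (c) condition (C) holds.

*Proof.* Assume (C), and let $t_k\downarrow t_*>0$. If $t_k$ is eventually constant, the terms $\hat s_k$ eventually vanish. Otherwise $t_*<T$, the numbers $h(t_k)$ are bounded, and by (7) a tail of $\sum\hat s_k$ is at most $C\int_{t_*}^{t_*+\delta}(\Lambda+1/\tau)\,d\tau<\infty$ for a suitable $\delta>0$. So (c) implies (b). Since $s\le2\hat s$, (b) implies (a).

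If (C) fails at $t_*$, there are levels $\beta_1>\beta_2>\dots>t_*$ with $\int_{\beta_{i+1}}^{\beta_i}\Lambda\,d\tau>1$. Joining finite sequences given by Lemma 5, we get an r.s. that stays above level $t_*$ and has $\sum s_k=\infty$. ∎

**Theorem 2.** The series $\sum\hat s_k$ diverges for every convergent r.s. if and only if (A) and (B) hold.

*Proof.* For the step from $x\neq0$ to $0$, (3) gives $\hat s\le2\varphi(x)/(\|Fx\|\|x\|)$. If (A) fails, this bound is arbitrarily small at points arbitrarily near $0$. For fixed $x$, the quantity $\hat s$ is continuous in $z$ at $z=0$. We can therefore choose such points $x_k\to0$ successively, with decreasing values of $\varphi$ and with $\hat s_k<2^{-k}$. If (B) fails, Lemma 5, applied between the levels $2^{-i}T$, gives a convergent r.s. with $\sum\hat s_k<\infty$.

Conversely, we show that (A) implies, for every step,

$$\hat s\ge\frac1{320h_0^4}\min\Big(1,\int_{t'}^t\lambda\,d\tau\Big). \tag{10}$$

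Let $t'<t$. If $\gamma(t')\ge\gamma(t)/(8h_0)$, this follows from (9) and (4). Otherwise (4) gives $t'\le t/8$ and $\|Fz\|\le\gamma(t)/8$. Since $a\le2r(t)$,

$$a(p+g'(a))\ge\ell-a\|Fz\|\ge t/2,\qquad a\|Fx\|\le2h_0t,$$

and (3) gives $\hat s\ge1/(8h_0^2)$. This proves (10).

If now $0<t_k\to0$, then (B) and (10) give $\sum\hat s_k=\infty$. If some $t_k=0$, all later terms equal $1$. ∎

**Theorem 3.** The criterion holds for the series

$$\sum_{k=0}^\infty\hat q_k(2-q_k)\cos^2\theta_k$$

if and only if (A), (B) and (C) hold. Moreover, under (A) alone, every r.s. with $t_n>0$ satisfies

$$c\sum_{k<n}\min\Big(1,\int_{t_{k+1}}^{t_k}\lambda\,d\tau\Big)\le\sum_{k<n}\hat s_k\le C\int_{t_n}^{t_0}\Big(\Lambda+\frac1\tau\Big)d\tau, \tag{11}$$

where $c,C>0$ depend only on $h_0$. The right inequality is sharp for each such functional: the supremum of the middle sum, over finite r.s. joining two given positive levels, is at least $c$ times the integral on the right.

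*Proof.* The equivalence follows from Theorems 1 and 2, and (11) follows from (7) and (10). By Lemma 5 the supremum is at least $\int\Lambda\,d\tau$. A step to the opposite ray has $p\ge\gamma(t)$, $g'(a)\ge0$ and $a\le2r(t)$, so $\hat s\ge\ell/(h_0^2t)$. Fine subdivisions of the interval of levels then show that the supremum is also at least $h_0^{-2}\int d\tau/\tau$. ∎

We return to the original series $\sum s_k$. Two further conditions are involved:

(D) $\ \liminf_{x\to0}(Fx,x)/\varphi(x)>1$;

(B′) $\ \lambda(t)\ge\omega(t)/t$ almost everywhere near $0$, for some nondecreasing $\omega\ge0$ with $\int_0\omega(t)\,dt/t=\infty$.

**Theorem 4.** For the criterion to hold for $\sum q_k(2-q_k)\cos^2\theta_k$, conditions (A), (B), (C), (D) are necessary, and conditions (A), (B′), (C), (D) are sufficient. If $t\lambda(t)$ is monotone near $0$, then (A)–(D) are necessary and sufficient.

*Proof.* The necessity of (A)–(C) follows from $s\le2\hat s$ and Theorems 1 and 2. For the step from $x$ to $0$, (3) gives $s\le4[(Fx,x)/\varphi(x)-1]$. If (D) fails, the first construction in the proof of Theorem 2 therefore yields a convergent r.s. with $\sum s_k<\infty$.

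For sufficiency, by Theorem 1 we need only show that $0<t_k\to0$ implies $\sum s_k=\infty$. Discard initial terms so that (B′) and an inequality $(Fx,x)\ge(1+\delta)\varphi(x)$, $\delta>0$, apply. Choose $\varepsilon\in(0,1/2]$ with $h_0\varepsilon^{1/h_0}\le\delta/2$. For a step with $t'\le\varepsilon t$, (4) and (6) give

$$pa-\ell\ge(Fx,x)-\|Fx\|\,r(t')-t\ge\delta t/2,$$

so $s\ge\delta/(4h_0^2)$. For a step with $t'>\varepsilon t$, (4) and (9) give

$$s\ge\frac{\varepsilon^2}{10h_0^2}\,\frac{\ell\,\omega(t')}t\ge\frac{\varepsilon^3}{10h_0^2}\int_{t'}^t\omega(\varepsilon\tau)\frac{d\tau}\tau.$$

Thus the series diverges whether steps of the first kind occur infinitely often or not.

Finally, suppose that $t\lambda(t)$ is monotone near $0$ and (B) holds. Then (B′) holds with $\omega(t)=t\lambda(t)$ in the nondecreasing case, and with a positive constant $\omega$ in the nonincreasing case. ∎

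Monotonicity is automatic for functions on $\mathbb R^n$ that are semialgebraic or, more generally, definable in an o-minimal structure. Indeed, $t\lambda(t)$ is then definable, and a definable function of one variable is piecewise monotone $^{(13)}$. For smooth functionals the answer can be read from the Taylor series.

**Theorem 5.** Let $\varphi$ be $C^\infty$ in a neighborhood of $L_T$, with $F'$ bounded on $L_T$. For either series, the criterion holds if and only if the Taylor series of $\varphi$ at $0$ is nonzero and its first nonzero homogeneous term $P$ satisfies

$$\inf_{\|e\|=\|y\|=1}(P''(e)y,y)>0. \tag{12}$$

*Proof.* If $P$ exists and has degree $\nu\geq2$, then

$$\varphi=P+O(\|x\|^{\nu+1}),\qquad F=P'+O(\|x\|^\nu),\qquad F'=P''+O(\|x\|^{\nu-1}).$$

Assume (12). Euler's identity gives $\varphi\asymp\|x\|^\nu$, $\|Fx\|\asymp\|x\|^{\nu-1}$ and $(Fx,x)/\varphi(x)\to\nu$. Hence $\lambda(t)\asymp\Lambda(t)\asymp1/t$ near $0$. So (A), (B′) and (D) hold, while (C) follows from the boundedness of $F'$. Theorems 3 and 4 apply.

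Conversely, either criterion implies (A) and (B). By (6), $\varphi(x)\ge c\|x\|^{h_0}$ on $L_T$, so $P$ exists. It is positive in some direction, and the first assertion of Lemma 1 gives $\varphi\asymp\|x\|^\nu$. Hence $\|Fx\|\ge c\|x\|^{\nu-1}$ near $0$. Suppose (12) fails. For small $t$ choose unit vectors $e,y$ with $(P''(e)y,y)\le t^{1/\nu}$, and take $x$ of level $t$ on the ray through $e$. Then $(F'(x)y,y)\le Ct^{1-1/\nu}$, so $\lambda(t)\le Ct^{-1+1/\nu}$. This contradicts (B). ∎

Among smooth functionals, the hypothesis of $^{(1)}$ is the case $\nu=2$. The quartic $\xi_1^4+b\xi_1^2\xi_2^2+\xi_2^4$ has Hessian determinant

$$24b(\xi_1^2-\xi_2^2)^2+12(6-b)(2+b)\xi_1^2\xi_2^2.$$

It is convex for $0\le b\le6$, and it obeys the criterion exactly when $0<b<6$. The function $\xi_1^2+\xi_2^4$ does not obey it.

We give three further illustrations. First, let the steps satisfy the strong Wolfe conditions $\ell\ge c_1ap$ and $|g'(a)|\le c_2p$, with fixed $c_1>0$, $c_2<1$. Then

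$$2c_1(1-c_2)\cos^2\theta\le\hat s\le4\cos^2\theta.$$

Under (A)–(C), Zoutendijk's condition $\sum\cos^2\theta_k=\infty$ is therefore necessary as well as sufficient for convergence. We do not claim that (A)–(C) are needed for this narrower class of sequences, since Lemma 5 uses steps outside it.

Second, let $(Fx-Fz,x-z)\ge m\|x-z\|^2$ with $m>0$, and assume an upper bound only at the solution: $\|Fx\|\le M\|x\|$. Then (A) holds, $\lambda(t)\ge m^2/(2M^2t)$, and $(Fx,x)\ge(1+m/M)\varphi(x)$. So the original criterion holds if and only if (C) does. If $F'\le M$, then $\Lambda\le M/\gamma^2$, and we recover Theorem 1 of $^{(1)}$ for sequences in $L_T$. For $\xi_1^2+\xi_2^2+|\xi_1|^{3/2}$ we have $\Lambda\equiv\infty$, and the criterion fails.

Third, let $\varphi(x)=\Phi(\|x\|)$, where $\Phi(0)=\Phi'(0)=0$ and $\Phi'$ is absolutely continuous, nondecreasing, and positive away from $0$. With $t=\Phi(\rho)$,

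$$\lambda\,dt=\min\Big(\frac{\Phi''}{\Phi'},\frac1\rho\Big)d\rho,\qquad\Lambda\,dt=\max\Big(\frac{\Phi''}{\Phi'},\frac1\rho\Big)d\rho.$$

Condition (C) always holds, even if $\Phi''$ is unbounded on every interval. Both criteria hold for $\|x\|^\nu$ with any real $\nu>1$. The functional $\|x\|/\ln(1/\|x\|)$ satisfies (A)–(C) near $0$, but not (D). By Theorems 3 and 4, the range of the secant criterion is thus strictly larger than that of the original one.

Conditions (A)–(D) alone do not suffice for the original series. Put $\rho_i=4^{-i}$ for $i\ge1$, and let $\Phi''/\Phi'$ equal $1/\rho_i$ on $[\rho_i,(1+1/i)\rho_i]$, equal $i^2/\rho_i$ on $[2\rho_i,(2+i^{-2})\rho_i]$, and vanish elsewhere. On $[\rho_i,4\rho_i]$ the function $\ln\Phi'$ increases by $1+1/i$. Hence

$$1\le\ln\Phi'(\rho)-\ln\Phi'(\rho/16)\le6\qquad(0<\rho\le1),$$

which gives (A) and (D). Condition (B) holds because $\sum\ln(1+1/i)=\infty$. However, along the convergent r.s. $x_k=2^{-k}e$, $\|e\|=1$, the steps ending at the radii $2\rho_i$ and $\rho_i$ have $q\le2/i^2$, so $\sum s_k<\infty$. For the original series outside the monotone and smooth cases, we thus have only the separate necessary and sufficient conditions of Theorem 4. Theorem 3 has no such restriction.

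## CITED LITERATURE

1. G. D. Maistrovskii, *Local relaxation theory for nonlinear equations*, DAN (1967).
2. Yu. I. Lyubich, DAN, 161, No. 6, 1274 (1965).
3. Yu. I. Lyubich, G. D. Maistrovskii, Russian Math. Surveys, 25, No. 1, 57 (1970).
4. P. Wolfe, SIAM Review, 11, No. 2, 226 (1969).
5. G. Zoutendijk, in *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, 1970, p. 37.
6. B. T. Polyak, Zh. Vychisl. Mat. Mat. Fiz., 3, No. 4, 643 (1963).
7. P.-A. Absil, R. Mahony, B. Andrews, SIAM J. Optim., 16, No. 2, 531 (2005).
8. H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, arXiv:2306.01264 (2023).
9. A. Tyurin, arXiv:2412.11773 (2024).
10. D. Davis, D. Drusvyatskiy, L. Jiang, arXiv:2409.19791 (2024).
11. J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Trans. Am. Math. Soc., 362, No. 6, 3319 (2010); arXiv:0802.0826.
12. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge, 2014.
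13. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998.
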